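# Penalized FCI with Student-t Errors: A Sharp Dimension Limit for Sparse Runs on Local Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized Fast Causal Inference (PFCI) screens edges with the Lasso and then runs FCI. Its Gaussian theory allows the dimension $p$ to be any power of the sample size $n$, and a simulation with the $t_4$ distribution suggests that normality matters little. We determine how far this robustness extends. We consider linear models with latent variables, no selection, and independent errors with $t_\nu$ tails, $\nu\ge4$. The networks are local, meaning that ancestor sets, descendant sets and Markov blankets have bounded size. Low-order partial correlations that the graph does not force to vanish are at least of order $n^{-(1-c_7)/2}$. For PFCI based on Pearson correlations, the critical dimension is $p=n^{c_*}$, where

$$c_*=\frac{\nu(1+c_7)}4-1+\min\Big\{\frac1{\nu+2},\frac{c_7}2\Big\}.$$

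Below this exponent, suitably tuned PFCI recovers the partial ancestral graph. Above it, we construct a network on which every common penalty and test level fails, provided that the selected neighborhoods and conditioning sets stay below an explicit power of $n$. For $t_4$ errors and signals of constant size, the limit is $p=n^{7/6}$.

## 1 Introduction

Proteomic studies measure thousands of biomarkers on a few hundred patients, and a panel of that size usually contains extreme values. Pal, Ghosh and Yang (2025) proposed PFCI for such data and applied it to 2,924 biomarkers from 199 participants in a Parkinson's disease study. Their consistency theorem assumes normality and allows $p=O(n^{c_1})$ for every $c_1$. To support the application, they repeat a simulation with the $t_4$ distribution and find only a small loss of accuracy. This raises the question of how much of the theorem survives without normality.

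The high-dimensional analyses of PC and FCI by Kalisch and Bühlmann (2007) and Colombo et al. (2012) are Gaussian, as is that of neighborhood selection by Meinshausen and Bühlmann (2006). Rank-based PC covers Gaussian copulas (Harris and Drton, 2013), which in general exclude linear models with $t$ errors. Under $4m$ bounded moments, guarantees for related graph estimators need $n$ of order at least $p^{2/m}$ (Ravikumar et al., 2011; Ghoshal and Honorio, 2018; Park et al., 2021). Those results allow more general graphs than ours, but for $t_\nu$ errors they stop below $p=n^{\nu/8}$. In a different setting with several environments, Rathod et al. (2026) obtain a constant-factor cost for covariance-based discovery under multivariate $t_\nu$ laws with $\nu>4$. We know of no earlier sharp dimension exponent for constraint-based discovery under heavy tails.

The usual proofs show that all sample correlations are close to their population values. For constant signals this stops being true at $p=n^{\nu/2-1}$. We show that on local linear networks with strong low-order partial correlations, PFCI remains consistent beyond that point, up to the exponent $\nu/2-1+1/(\nu+2)$. We also show that no sparse run with a common penalty and test level can go further.

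The reason is that one extreme error acts like a change in an error variance. It preserves every vanishing partial correlation implied by the graph, although it can cancel a nonvanishing one. Two extreme errors in the same patient create a false association. The critical dimension is reached when the weakest cancelled edge falls below the strongest false association.

Some ingredients are known. Absorbing sample error variances into the parameters underlies the fixed-dimensional robustness theory of Anderson and Amemiya (1988) and Browne and Shapiro (1988). The different tails of squares and cross-products are central to work on heavy-tailed covariance and correlation matrices (Zhou, 2007; Heiny and Mikosch, 2017). Uhler et al. (2013) study near-cancellation caused by the population parameters. In our example the cancellation is caused by the sample.

Section 2 specifies the procedure, and Section 3 constructs the network. Section 4 gives the assumptions and theorems, and Section 5 discusses their scope. All proofs are in the Supplement.

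## 2 Statistical Method

Let $\mathcal D$ be a directed acyclic graph (DAG) with $p$ observed vertices and possibly some latent ones. Each variable is a linear function of its parents plus a positive multiple of its own error $\varepsilon_v$. The observed vector is therefore $X=\Lambda\varepsilon$, where $\Lambda_{jv}=0$ unless $v$ is an ancestor of $j$. Every vertex counts as its own ancestor and descendant. The errors are centered and have unit variance, so $\Sigma=\operatorname{cov}(X)=\Lambda\Lambda^{\mathrm T}$. The target is the partial ancestral graph (PAG), which represents the equivalence class of the maximal ancestral graph (MAG) of $\mathcal D$.

The $n$ independent observations form the rows of $\mathbf X$. Put

$$\hat\Sigma=\mathbf X^{\mathrm T}\mathbf X/n,\qquad s_j=\hat\Sigma_{jj}^{1/2},\qquad \hat R_{jk}=\hat\Sigma_{jk}/(s_js_k).$$

The first stage regresses each standardized column on the others, using the Lasso with a common penalty $\lambda>0$. In the original units, node $j$ minimizes

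$$\tfrac12(e_j-b)^{\mathrm T}\hat\Sigma(e_j-b)+\lambda s_j\sum_{l\ne j}s_l|b_l|\qquad\text{subject to } b_j=0 .$$

The optimality conditions are

$$[\hat\Sigma(e_j-b)]_l=\lambda s_js_lz_l,\qquad |z_l|\le1,\qquad z_lb_l=|b_l|\qquad(l\neq j).\tag{1}$$

The supports are combined into a graph by either the AND rule or the OR rule.

The second stage runs FCI from that graph. A pair excluded by the first stage is assigned all remaining variables as its separating set. A test accepts independence if the sample partial correlation satisfies $|\hat\rho_{jk|S}|\le\vartheta$, and rejects it if $|\hat\rho_{jk|S}|>2\vartheta$. Either decision is allowed in between. For $|S|\le\sqrt n$ and large $n$, this covers Fisher's $z$-test at any common level.

We call a run **$m$-sparse** if every Lasso support and every conditioning set has at most $m$ elements.

## 3 A Test Network

Fix $\nu\ge4$ and $c_7\in(0,1]$, and define

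$$a=\frac{1-c_7}2,\qquad c_0=\frac{\nu(1+c_7)}4-1,\qquad g=\min\Big\{\frac1{\nu+2},\frac{c_7}2\Big\},$$

$$c_*=c_0+g,\qquad \gamma_*=a+g .$$

Note that $g<c_7\le c_0$ and $\gamma_*\le1/2$.

For $\eta>0$, let $\kappa=n^{-a}/20$ and $P=\lfloor n^{c_0+\eta}\rfloor$. The network $\mathcal N(\eta)$ has $p=3P+3$ observed variables, arranged in independent components. All errors and latent variables are independent $t_\nu$ variables scaled to unit variance.

1. There are $P$ **confounded pairs**. Each has its own latent variables $L,L'$ and satisfies
$$X_j=\alpha L+\alpha'L'+\varepsilon_j/\sqrt2,\qquad X_k=\alpha L-\alpha'L'+\varepsilon_k/\sqrt2,$$
where $\alpha=(1/4-\kappa/2)^{1/2}$ and $\alpha'=(1/4+\kappa/2)^{1/2}$. The pair is adjacent in the MAG and has correlation $-\kappa$.
2. There are $P$ **isolated variables**.
3. There is one **collider** $u\to y\leftarrow v$, with $X_y=(X_u+X_v)/4+\sqrt{7/8}\,\varepsilon_y$.

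This network satisfies every numbered assumption of Pal et al. (2025) except normality.

| Their assumption | Verification |
|---|---|
| 1. Dimension | $p=O(n^{c_0+\eta})$. |
| 2. Nonsingularity | Variances are one and $\Sigma\succeq I/2$. |
| 3, 4. Sparsity and Possible-D-SEP | Each component has at most three observed vertices. |
| 5. Partial correlations | Nonzero partial correlations of every order have modulus in $[\kappa,1/2]$. |
| 6. Neighborhood stability | Each non-neighbor of a node is independent of that node's neighborhood. |
| 7. Faithfulness | Within a component, the only independence is $X_u\perp X_v$. |

The following heuristic explains the exponent. About $n^\eta$ pairs contain a value of $L$ of order $\sqrt{n\kappa}$, which can move their sample covariance through zero. The closest of these covariances lands within about $\kappa n^{-\eta}$ of zero. The largest covariance between independent variables is about

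$$\delta=\delta_1+n^{-1/2},\qquad \delta_1=(np^2)^{1/\nu}/n .$$

When $p\asymp n^{c_0+\eta}$, direct substitution gives

$$\delta_1\asymp n^{-a-(1-2\eta)/\nu}.\tag{2}$$

The scales $\kappa n^{-\eta}$ and $\delta$ meet at $\eta=g$.

## 4 Theoretical Results

Let $N(j)$ be the Markov blanket of $j$. It consists of the observed vertices $k$ that are not d-separated from $j$ by all the other observed vertices. In the assumptions below, $K$ is a fixed integer and $c_6>0$ is a constant.

**Assumption 1 (Dimension).** $p=O(n^{c_1})$.

**Assumption 2 (Errors).** The errors are independent, with mean zero, variance one, and densities bounded by $K(1+|x|)^{-\nu-1}$, where $\nu\ge4$.

**Assumption 3 (Nonsingularity).** $\Sigma$ has unit diagonal and $\Sigma\succeq I/K$.

**Assumption 4 (Locality).** Every vertex has at most $K$ ancestors and at most $K$ descendants, and $|N(j)|\le K$ for every observed $j$.

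**Assumption 5 (Partial correlations).** If $|S|\le2K$ and $S$ does not d-separate $j$ and $k$, then $|\rho_{jk|S}|\ge\kappa=c_6n^{-(1-c_7)/2}$.

Assumption 4 allows large connected networks. Assumption 5 is a strong faithfulness condition of the kind used by Colombo et al. (2012). Unlike the corresponding assumption of Pal et al., it covers the low-order partial correlations that FCI tests. The network $\mathcal N(\eta)$ satisfies Assumptions 2–5 with $c_6=1/20$ and a constant $K$ depending only on $\nu$.

**Theorem 1 (Failure above the limit).** *Let $c_1>c_*$ and $0<\gamma<\gamma_*$. There is $\eta\in(g,\,c_1-c_0]$ such that, on $\mathcal N(\eta)$, the following holds with probability tending to one. Simultaneously for all $\lambda>0$ and $\vartheta\ge0$, every $n^\gamma$-sparse run of PFCI returns an incorrect skeleton. The same holds for PC, FCI and RFCI without a first stage, when their conditioning sets have size at most $n^\gamma$.*

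Because the statement is simultaneous, the two tuning parameters may depend on the data and even on the true graph.

**Theorem 2 (Recovery below the limit).** *Suppose that Assumptions 1–5 hold with $c_1<c_*$. Choose $\gamma$ with*

$$a+\max\{0,c_1-c_0\}<\gamma<\gamma_*,$$

*set $\lambda=\vartheta=n^{-\gamma}$, and limit conditioning sets to size $2K$. With probability tending to one, the run of PFCI is $n^\gamma$-sparse and returns the true PAG. FCI without a first stage, with the same tests and the same limit, also returns the true PAG.*

Thus $c_*$ is the exact dimension exponent for sparse runs on this class. For $c_0<c_1<c_*$, Lemma 3 shows that $\mathcal N(c_1-c_0)$ has, with probability tending to one, a true edge whose sample correlation is $o(\kappa)$. Theorem 2 therefore holds in a range where sample correlations are not uniformly accurate on the scale of the signal.

## 5 Implications for Data Analysis

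For $t_4$ errors the limit is $c_*=c_7+\min\{1/6,c_7/2\}$. Even with constant signals it is only $7/6$, and it is below one when $c_7<5/6$.

For orientation, $n^{7/6}$ is about 215 when $n=100$ and about 480 when $n=199$. Pal et al. use up to 1,000 and 2,924 variables at these sample sizes. Our theorems are asymptotic and worst-case, so they do not show that any reported biomarker is wrong. They do show that good average accuracy under $t_4$ errors does not extend to consistency of sparse runs in every polynomial dimension.

The limit is a property of Pearson correlations and is not information-theoretic. Entrywise truncated covariance estimators remain uniformly accurate in polynomial dimension (Ke et al., 2019). Our results thus give a quantitative reason to use robust correlations, as Kalisch and Bühlmann (2008) proposed for PC. We do not treat the boundary $c_1=c_*$, node-specific penalties, runs that are not sparse, or recovery with growing degrees.

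## Supplement: Proofs

Constants $c,C>0$ do not depend on $n$ or on the vertices considered. "With high probability" means with probability tending to one. We write $A\prec B$ if $\mathrm P(A>n^\zeta B)\to0$ for every $\zeta>0$. We often use $n(n\kappa)^{-\nu/2}\asymp n^{-c_0}$.

We also use the Fuk–Nagaev inequality (Nagaev, 1979). For independent centered $\xi_i$ and $q\ge2$,

$$\mathrm P\Big(\Big|\sum_i\xi_i\Big|\ge t\Big)\le C_qt^{-q}\sum_i\mathrm E|\xi_i|^q+2\exp\Big(-\frac{c_qt^2}{\sum_i\mathrm E\xi_i^2}\Big).\tag{3}$$

### S1 Separating squares from cross-products

Discard errors that affect no observed variable, so that at most $Kp$ remain. Define

$$\omega_v=\frac1n\sum_i\varepsilon_{iv}^2,\qquad \tilde\Sigma=\Lambda\operatorname{diag}(\omega)\Lambda^{\mathrm T},\qquad F=\hat\Sigma-\tilde\Sigma,\qquad f=\max_{j,k}|F_{jk}| .$$

The matrix $\tilde\Sigma$ is the covariance of a Gaussian linear model on the same DAG. Its partial correlations $\tilde\rho_{jk|S}$ therefore vanish under d-separation. In particular, row $j$ of $\tilde\Theta=\tilde\Sigma^{-1}$ is supported on $N(j)\cup\{j\}$.

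**Lemma 1.** *Under Assumptions 1–4, $f\prec\delta$, and $\tilde\Sigma\succeq\Sigma/2$ with high probability.*

*Proof.* Each $F_{jk}$ is a combination of at most $K^2$ averages $n^{-1}\sum_i\varepsilon_{iu}\varepsilon_{iv}$ with $u\ne v$, with coefficients bounded by one. By independence, these products are centered and have bounded moments of every order $q<\nu$. Apply (3) with $t=n^{1+\zeta}\delta$ and take a union bound over $O(p^2)$ pairs. The resulting probability is at most $C(np^2)^{1-q/\nu}n^{-\zeta q}+o(1)$, which tends to zero for $q$ close to $\nu$.

Assumption 2 gives a constant $C$ with $\mathrm E\min(\varepsilon_v^2,C)\ge3/4$. Hoeffding's inequality then gives $\min_v\omega_v\ge1/2$ with high probability. ∎

Whenever $f\to0$, it follows that eventually $s_j\ge1/2$ for all $j$.

### S2 The probability of a cancellation

**Lemma 2.** *Suppose that Assumptions 2–4 hold. Let $U=\{j,k\}\cup S$, where $|S|\le2K$ and $|\rho_{jk|S}|\ge\kappa$. If $0<h=o(\kappa)$, then uniformly over such triples*

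$$\mathrm P\big(|\tilde\rho_{jk|S}|\le h\operatorname{tr}\tilde\Sigma_{UU}\big)\le n^{o(1)}\big(n^{-c_0}h/\kappa+n^{-2c_0}\big).$$

*Proof.* Only boundedly many errors affect $U$. With $\ell_v=\Lambda_{Uv}$,

$$\tilde\Sigma_{UU}=\frac1n\sum_{i,v}\varepsilon_{iv}^2\,\ell_v\ell_v^{\mathrm T}.$$

Call an entry $(i,v)$ *large* if $\varepsilon_{iv}^2>T=n\kappa/\log^2n$. The probability of two or more large entries is at most $(CnT^{-\nu/2})^2=n^{-2c_0+o(1)}$.

The variable $\varepsilon_{iv}^2\mathbf 1\{\varepsilon_{iv}^2\le T\}$ has mean $1-O(1/T)=1-o(\kappa)$ and second moment $O(\log n)$. By Bernstein's inequality, its average over $i$ is within $\kappa/\sqrt{\log n}$ of its mean, except with probability

$$2\exp\big(-c\min\{n\kappa^2/\log^2n,\ \log^{3/2}n\}\big).$$

This is smaller than every power of $1/n$. Outside these exceptional events, the entries that are not large contribute $\Sigma_{UU}+o(\kappa)$. If no entry is large, the event in the lemma cannot occur for large $n$.

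Suppose that $(i,v)$ is the only large entry. Then

$$\tilde\Sigma_{UU}=M+x\,\ell_v\ell_v^{\mathrm T},\qquad x=\varepsilon_{iv}^2/n>x_0=\kappa/\log^2n ,$$

where $M$ is the sum of all the other terms. The matrix $M$ is independent of $x$. It suffices to bound the probability over $x$ for a fixed $M=\Sigma_{UU}+o(\kappa)$.

We have

$$|\tilde\rho_{jk|S}|=\frac{|\det\tilde\Sigma_{jS,kS}|}{(\det\tilde\Sigma_{jS,jS}\,\det\tilde\Sigma_{kS,kS})^{1/2}} .$$

Every minor of a rank-one update is affine in $x$, here with bounded coefficients. At $x=0$ the numerator is at least $c\kappa$. The denominator and the trace are each at most $C(1+x)$. The event in the lemma therefore implies

$$|1+Bx|\le\tau(1+x)^2,\qquad \tau=Ch/\kappa\to0,\tag{4}$$

for a number $B$ determined by $M$.

The density of $x$ is at most $Cn^{-\nu/2}x^{-\nu/2-1}$. Hence the range $x\ge1/(4\sqrt\tau)$ has probability at most $Cn^{-\nu/2}\tau^{\nu/4}\le Cn^{-\nu/2}\tau$.

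In the remaining range, the right side of (4) is at most $1/4$. Thus $B<0$, and $x_1=-1/B$ satisfies $3x_1/4\le x\le5x_1/4$. In particular $x_1\ge4x_0/5$. Moreover, (4) confines $x$ to an interval of length $C\tau x_1(1+x_1)^2$. Since $\nu\ge4$, this range has probability at most

$$Cn^{-\nu/2}\tau\,x_1^{-\nu/2}(1+x_1)^2\le Cn^{-\nu/2}\tau\,x_0^{-\nu/2}.$$

Summing both bounds over the $O(n)$ positions $(i,v)$ gives $n^{-c_0+o(1)}h/\kappa$. ∎

### S3 Proof of Theorem 2

Since $c_1<c_0+g$ and $(1-2g)/\nu\ge g$, equation (2) gives $\delta=O(n^{-\gamma_*})$. By Lemma 1 we may assume that $f=o(\lambda)$ and $\tilde\Sigma\succeq I/(2K)$.

**Step 1: only $O(p)$ cancellations matter.** Join two observed vertices if they have a common ancestor. This graph has degree at most $K^2$, and both $\Sigma$ and $\tilde\Sigma$ vanish on its non-edges.

Take a d-connected triple $(j,k,S)$ with $|S|\le2K$. Let $U$ be the component of $j$ in the subgraph induced on $\{j,k\}\cup S$. Assumption 5 forces $k\in U$. By block diagonality, replacing $S$ with $S\cap U$ changes neither $\rho_{jk|S}$ nor $\tilde\rho_{jk|S}$. There are $O(p)$ connected sets of size at most $2K+2$, so there are $O(p)$ reduced triples.

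Add to this list the $O(p)$ triples $(j,k,S_{jk})$ with $k\in N(j)$ and $S_{jk}=(N(j)\cup N(k))\setminus\{j,k\}$. These are d-connected, because the MAG has a collider path from $j$ to $k$ whose interior lies in $N(j)$.

Apply Lemma 2 with $h=\lambda\log n$, which is $o(\kappa)$ because $\gamma>a$. The union bound over the list is

$$n^{o(1)}\big(n^{c_1-c_0+a-\gamma}+n^{c_1-2c_0}\big)\to0,$$

by the choice of $\gamma$ and because $g<c_0$. We may therefore assume that every listed triple satisfies

$$|\tilde\rho_{jk|S}|>\lambda(\log n)\operatorname{tr}\tilde\Sigma_{UU}\ge\lambda\log n,\qquad U=\{j,k\}\cup S.\tag{5}$$

**Step 2: all tests are correct.** For every $U$ of size at most $2K+2$,

$$(1-Cf)\tilde\Sigma_{UU}\preceq\hat\Sigma_{UU}\preceq(1+Cf)\tilde\Sigma_{UU}.$$

Schur complements preserve these inequalities, so $|\hat\rho_{jk|S}-\tilde\rho_{jk|S}|=O(f)=o(\lambda)$. Hence every d-separated triple with $|S|\le2K$ is accepted. By (5), every other such triple is rejected.

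**Step 3: the Lasso keeps each Markov blanket.** Fix $j$ and write $N=N(j)$. Let $\tilde\beta$ be the coefficient vector for regressing $j$ on the other variables under $\tilde\Sigma$. It is supported on $N$. With $\|d\|_\sim^2=d^{\mathrm T}\tilde\Sigma d$,

$$\|e_j-\tilde\beta\|_1\le C\|e_j-\tilde\beta\|_\sim\le C\tilde\Sigma_{jj}^{1/2}\le Cs_j .$$

Consequently, for $l\ne j$,

$$\big|[\hat\Sigma(e_j-\tilde\beta)]_l\big|=\big|[F(e_j-\tilde\beta)]_l\big|\le\tfrac12\lambda s_js_l.\tag{6}$$

We now follow the standard Lasso argument (Bickel et al., 2009), keeping track of the sample variances. Let $b$ be a Lasso solution and put $\Delta=b-\tilde\beta$. Equations (1) and (6) give

$$\Delta^{\mathrm T}\hat\Sigma\Delta+\tfrac12\lambda s_j\sum_{l\notin N}s_l|\Delta_l|\le\tfrac32\lambda s_j\sum_{l\in N}s_l|\Delta_l|.\tag{7}$$

If $N$ is empty, this gives $b=0$. Otherwise put $V=\sum_{l\in N\cup\{j\}}\tilde\Sigma_{ll}$. By (5), $\lambda V\le1/\log n$, and hence $fV\to0$.

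Since $s_l^2\le2V$ on $N\cup\{j\}$, inequality (7) yields $\|\Delta\|_1\le C\sqrt V\|\Delta\|_\sim$. Thus

$$|\Delta^{\mathrm T}F\Delta|\le CfV\|\Delta\|_\sim^2\le\tfrac12\|\Delta\|_\sim^2 .$$

Using (7) once more, we obtain

$$\|\Delta\|_\sim^2\le2\Delta^{\mathrm T}\hat\Sigma\Delta\le C\lambda^2s_j^2V\le C\lambda^2V^2.\tag{8}$$

Suppose that $b_k=0$ for some $k\in N$. Rows $j$ and $k$ of $\tilde\Theta$ vanish outside $\{j,k\}\cup S_{jk}$, so $\tilde\rho_{jk|S_{jk}}$ equals the full-order partial correlation under $\tilde\Sigma$. Cauchy–Schwarz, the bound $\tilde\Theta_{jj}\le 2K$ and (5) give

$$\|\Delta\|_\sim\ge\frac{|\tilde\beta_k|}{\tilde\Theta_{kk}^{1/2}}=\frac{|\tilde\rho_{jk|S_{jk}}|}{\tilde\Theta_{jj}^{1/2}}\ge c\lambda V\log n .$$

This contradicts (8). The support $A$ of $b$ therefore contains $N$.

**Step 4: the run is sparse.** For $l\in A$, equations (1) and (6) give $|(\hat\Sigma\Delta)_l|\ge\lambda s_js_l/2$. The absolute row sums of $\hat R_{AA}$ are at most $K^2+4f|A|$. Hence

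$$\tfrac14\lambda^2s_j^2|A|\le\sum_{l\in A}\frac{(\hat\Sigma\Delta)_l^2}{s_l^2}\le(K^2+4f|A|)\,\Delta^{\mathrm T}\hat\Sigma\Delta .$$

By (8) and $fV\to0$, this gives $|A|\le CV\le Cn^\gamma/\log n$. The run is thus $n^\gamma$-sparse for large $n$.

**Step 5: the PAG is correct.** We use two standard facts (Spirtes et al., 2000; Colombo et al., 2012; Zhang, 2008).

* Vertices $j,k$ that are nonadjacent in the MAG are separated by $\text{D-SEP}(j,k)$ or by $\text{D-SEP}(k,j)$. Here $\text{D-SEP}(j,k)$ consists of the other vertices joined to $j$ by a collider path within the ancestors of $\{j,k\}$.
* Given the true skeleton and valid separating sets, the orientation rules return the PAG.

By Steps 2 and 3, no true edge is deleted and every recorded separating set is valid. After the adjacency search, each consecutive triple on a collider path of the MAG is therefore either a triangle or oriented as a collider. So Possible-D-SEP contains D-SEP. By Assumption 4, D-SEP has at most $2K$ elements. Every false edge is thus removed, and the output is the true PAG. The same argument applies when FCI starts from the complete graph. ∎

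### S4 Two events in the test network

In this section the model is $\mathcal N(\eta)$ and $w=\kappa n^{-\eta}\log n$.

**Lemma 3 (A cancelled edge).** *For every $\eta>0$, with high probability there is a confounded pair $(j,k)$ with $|\hat\Sigma_{jk}|\le w$. It can be chosen so that*

$$\max_{l\notin\{j,k\}}\big(|\hat\Sigma_{jl}|+|\hat\Sigma_{kl}|\big)\prec n^{-\eta/\nu}\delta_1+n^{-1/2}.\tag{9}$$

*Proof.* Fix a pair, and call $L,L',\varepsilon_j,\varepsilon_k$ its sources. For a row $i$, let $B_i$ be the event that all of the following hold.

* The three sources other than $L$ have modulus at most one in row $i$.
* $W=\sum_{r\ne i}X_{rj}X_{rk}$ lies in $[-2n\kappa,-n\kappa/2]$.
* Over all source values outside row $i$, the squares sum to at most $5n$ and the absolute $\nu$th powers sum to at most $(n\kappa)^{\nu/2}/\log n$.

The first condition has fixed positive probability. The other two have probability tending to one, by the ordinary and Marcinkiewicz–Zygmund laws of large numbers. Indeed, $X_jX_k$ has bounded moments of every order below two, while $n\kappa\asymp n^{(1+c_7)/2}$. Likewise, the $\nu$th powers have moments of every order below one, while $(n\kappa)^{\nu/2}\asymp n^{1+c_0}$. Thus $\mathrm P(B_i)\ge c$, and $B_i$ is independent of $L_i$.

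On $B_i$,

$$n\hat\Sigma_{jk}=(\alpha L_i+A_1)(\alpha L_i+A_2)+W,\qquad |A_1|,|A_2|\le2 .$$

For large $n$, this quadratic in $L_i$ has a root in $[1.2\sqrt{n\kappa},\,3.5\sqrt{n\kappa}]$, where its derivative is of order $\sqrt{n\kappa}$. So $|\hat\Sigma_{jk}|\le w$ when $L_i$ lies in a certain subinterval of $[\sqrt{n\kappa},4\sqrt{n\kappa}]$ of length $cnw/\sqrt{n\kappa}$. Let $E_i$ be the event that $B_i$ holds and $L_i$ lies in this subinterval.

The density of $L_i$ there is of order $(n\kappa)^{-(\nu+1)/2}$. The third condition makes the events $E_i$ disjoint. Their union $E$ therefore satisfies

$$\mathrm P(E)\ge cn(n\kappa)^{-\nu/2}w/\kappa\ge cn^{-c_0-\eta}\log n .$$

The $P$ pairs are independent, so with high probability $E$ occurs for at least one of them. Also $\mathrm P(E)\le\mathrm P(\max_i|L_i|\ge\sqrt{n\kappa})\to0$.

Choose the first such pair, and condition on its index and its data. Every other column then has either its original law or that law conditioned on an event of probability at least $1/2$. Each of the two fixed columns $\xi$ satisfies $\|\xi\|_2^2=O(n)$ and $\sum_r|\xi_r|^q=O((n\kappa)^{\nu/2})$ for $2\le q<\nu$. Apply (3) with $q$ close to $\nu$ and take a union bound over $l$. This gives

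$$\max_{l\notin\{j,k\}}|\xi^{\mathrm T}\mathbf X_l|\prec\sqrt{n\kappa}\,p^{1/\nu}+\sqrt n .$$

Since $(np)^{1/\nu}\asymp\sqrt{n\kappa}\,n^{\eta/\nu}$, dividing by $n$ proves (9). ∎

**Lemma 4 (A false association).** *Suppose that $n^{-1/2+\zeta}\le\delta_1\le1$ for some $\zeta>0$. With high probability there are isolated variables $u,v$ with $|\hat\Sigma_{uv}|\ge\delta_1/(2\log^2n)$ and $s_us_v\le\log n$.*

*Proof.* Let $H=\sqrt{n\delta_1}/\log n$. An isolated entry has modulus in $[H,2H]$ with probability of order $\log^\nu n/(p\sqrt n)$. A row contains at least two such entries with probability of order $\log^{2\nu}n/n$. The rows are independent, so with high probability some row does.

Take the first such row and two such columns $u,v$, and condition on the index and contents of that row. The other rows remain independent. Each has either its original law or that law conditioned on a sign-invariant event of probability at least $1/2$. In these rows, $X_{ru}X_{rv}$ is centered with second moment at most two, and $X_{ru}^2$ and $X_{rv}^2$ have mean at most two. Hence $n|\hat\Sigma_{uv}|\ge H^2-O_{\mathrm P}(\sqrt n)$ and $s_u,s_v=O_{\mathrm P}(1)$. ∎

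### S5 Proof of Theorem 1

We choose $\eta>g$ close to $g$, with $c_0+\eta\le c_1$. Equation (2) gives two cases.

* **Case I:** $g=1/(\nu+2)$. Then $\delta\asymp\delta_1$, and $\delta_1$ exceeds $n^{-1/2}$ by a power of $n$.
* **Case II:** $g=c_7/2<1/(\nu+2)$. We take $\eta<1/(\nu+2)$, and then $\delta\asymp n^{-1/2}$.

In both cases $\delta\ge cn^{-\gamma_*}$, and the exponent of $\delta$ tends to $-\gamma_*$ as $\eta\downarrow g$. We can therefore fix $\eta$ and $\zeta>0$ such that, for large $n$,

$$n^\gamma\delta\le n^{-\zeta},\qquad w\le n^{-\zeta}\delta.\tag{10}$$

None of the events used below depends on $\lambda$ or $\vartheta$.

By Lemma 1 and (10), with high probability $\hat\Sigma_{UU}\succeq I/8$ for all $|U|\le n^\gamma+3$. Entries of $\hat\Sigma$ between different components have modulus at most $f$. Consequently, conditioning on at most $n^\gamma$ variables from other components changes a sample covariance by at most

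$$D=8n^\gamma f^2\le n^{-\zeta/2}\delta.\tag{11}$$

Suppose that an $n^\gamma$-sparse run returns the true skeleton. It must keep the edge $(j,k)$ of Lemma 3. The marginal test of this edge must reject, so

$$\vartheta<|\hat R_{jk}|\le4w.\tag{12}$$

At least one of the regressions for $j$ and $k$ must also be nonzero. By (1) and (9),

$$\lambda<\max\Big\{\max_{l\ne j}|\hat R_{jl}|,\ \max_{l\ne k}|\hat R_{kl}|\Big\}\prec w+n^{-\eta/\nu}\delta_1+n^{-1/2}.\tag{13}$$

We show that a false edge then survives both stages.

**Case I.** By (10), (12) and (13), both $\lambda$ and $\vartheta$ are smaller than $\delta$ by a fixed power of $n$. Take $u,v$ from Lemma 4, and let $b$ be the Lasso solution for $u$. Multiplying (1) by $b$ and using sparsity gives

$$\frac{\|b\|_1^2}{8n^\gamma}\le b^{\mathrm T}\hat\Sigma b\le b^{\mathrm T}\hat\Sigma e_u\le f\|b\|_1 .$$

Thus $\|b\|_1\le8n^\gamma f$. If $b_v=0$, condition (1) at $v$ gives $|\hat\Sigma_{uv}|\le\lambda s_us_v+D$. This contradicts Lemma 4 and (11). So $u$ selects $v$, and by the same argument $v$ selects $u$.

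For every $S$ with $|S|\le n^\gamma$,

$$|\hat\rho_{uv|S}|\ge\frac{|\hat\Sigma_{uv}|-D}{s_us_v}\ge\frac{\delta_1}{4\log^3n}>2\vartheta .$$

The false edge between $u$ and $v$ is never deleted.

**Case II.** Now (10), (12) and (13) give $\lambda\to0$ and $\vartheta=O(n^{-1/2-\zeta})$. Consider the collider $u\to y\leftarrow v$. Its $3\times3$ sample covariance converges in probability to the population covariance. By the central limit theorem, $|\hat\Sigma_{uv}|\ge n^{-1/2}/\log n$ with high probability.

Let $b$ be the Lasso solution for $u$. Comparing its objective value with that of zero gives $\|e_u-b\|_2^2\le8s_u^2$. Hence $\|b\|_2=O(1)$ and $f\|b\|_1=O(fn^{\gamma/2})\to0$. If $b_v=0$, the conditions (1) at $y$ and $v$ become

$$\tfrac14-b_y=o(1),\qquad -\tfrac14b_y=o(1),$$

which are incompatible. So $u$ selects $v$, and likewise $v$ selects $u$.

Let $|S|\le n^\gamma$. If $y\notin S$, then (11) gives $|\hat\rho_{uv|S}|\ge n^{-1/2}/(2\log n)>2\vartheta$. If $y\in S$, then (11) gives $\hat\rho_{uv|S}=-1/15+o(1)$, uniformly in $S$. Again the false edge is never deleted.

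Both cases contradict the correctness of the skeleton. Without a first stage, (12) still holds and the false edge is present from the start. PC, FCI and RFCI delete an edge only after an accepted test, so the same conclusion follows. ∎
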